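# Tight bounds under SETH for a class of box constrained integer quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of adding integrality constraints to the box constrained problems of Cambini and Sodini. Their objective is a strictly convex separable quadratic plus $k/2$ times the square of an affine function. We take $k<0$ and write $k=\rho k_0$, where $k_0$ is the convexity threshold. With $n$ continuous variables, $2n-1$ iterations suffice. With integer variables and box sides of length at most $U$, the same approach takes $nU$ steps.

We prove that the integer problem is NP-hard for every fixed rational $\rho>0$, however small, and that the exponent of $U$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH). In dimension $n\le(\log_2U)^C$, with $C>1$ fixed, strict convexity does help: for fixed $\rho<1$ we give an algorithm with exponent $1-1/C+o(1)$. Under SETH the best exponent in this range is exactly $1-1/C$ for $\rho<1$, and it jumps to $1$ at $\rho=1$.

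**Keywords** Integer quadratic programming, optimal level solutions, closest vector problem, fine-grained complexity.

**AMS Math. Subj. Class.** 90C10, 90C20, 90C60, 68Q17.

## 1 Introduction

In [5] Cambini and Sodini minimize over a box the function

$$f(y)=\tfrac12y^TDy+c^Ty+\tfrac12k(h^Ty+h_0)^2,$$

where $D=\operatorname{diag}(d_1,\dots,d_n)$ is positive definite. They extend earlier work on $k\ge0$ (see [3]) to all real $k$. The function is convex exactly when $k\ge k_0=-1/(h^TD^{-1}h)$. Their algorithm needs at most $2n-1$ iterations on either side of this threshold, whatever the size of the box.

We ask how much of this survives in the integer problem

$$P_Z:\quad \min\{f(y):\ l\le y\le u,\ y\in\mathbb Z^n\}.$$

The data are rational and $l,u$ are integer. We assume $h>0$, since signs can be reversed and variables with $h_i=0$ decouple. For $k>0$ the problem contains Subset Sum even with binary variables, so we assume $k<0$. We put

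$$\rho=\frac{k}{k_0},\qquad U=\max\{2,\ \max_i(u_i-l_i)\},\qquad \kappa=\frac{\max_id_i}{\min_id_i},$$

and denote the input length by $L$. As in [5], the case $D=I$ is called the *basic problem*.

The method of [5] carries over as a scan of $nU$ steps. One might expect much better for small $\rho$. Indeed, the Hessian then lies between $(1-\rho)D$ and $D$, and separable problems are easy. Table 1 shows what is true.

| Instances | fixed $0<\rho<1$ | fixed $\rho\ge1$ |
|---|---|---|
| any $D$, any $n$ | $U$ | $U$ |
| any $D$, $n\le(\log_2U)^C$ with $C>1$ fixed | $U^{1-1/C}$ | $U$ |
| $D=I$, any $n$ | polynomial | $U$ |

Table 1: Running times, up to factors $U^{o(1)}L^{O(1)}$, for rational $\rho$. Under SETH no exponent of $U$ can be lowered.

Section 2 gives the upper bounds. Its main result is the algorithm with exponent $1-1/C$. Section 3 proves the lower bounds for the basic problem. Section 4 treats general $D$ and arbitrarily small $\rho$. It also proves, with no complexity assumption, that for fixed rational $\rho<1$ and $n\le(\log_2U)^C$ the largest possible number of optimal solutions is $U^{1-1/C+o(1)}$.

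The closest earlier work concerns lattices. For $\rho<1$ and without the bounds, $P_Z$ is a closest vector problem. Sahraei and Gastpar [13] solve it, for Gram matrices that are diagonal minus low rank, in time polynomial in $n$ and in a conditioning parameter. Theorem 2.1 below is essentially their method, and we claim no novelty for it. We show that under SETH its dependence on the conditioning, $\sqrt{\kappa/(1-\rho)}$, is optimal in each of the two parameters. When the Hessian is diagonally dominant, the closest vector problem is polynomial [12]. Hardness for $\rho$ near $1$ is to be expected from Lagarias' work on simultaneous Diophantine approximation [11].

The fixed point equation of Section 2 has the form of the response time equation of real-time scheduling, with $\rho$ as the utilization. Computing response times is NP-hard [6], and a related feasibility problem stays coNP-hard at bounded utilization [7]. These results give no tight exponents. SETH bounds are known for Subset Sum in terms of the target [1], and for closest vectors in certain non-Euclidean norms in terms of the dimension [2]. General integer quadratic programming is W[1]-hard in the dimension [8]. We know of no earlier tight bound for $P_Z$, and of no hardness result for it at small $\rho$. Our encoding of truth values by residues goes back to [14].

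## 2 Solution algorithms

This section proves the upper bounds of Table 1. Divide $f$ by $|k|$, absorb $h_0$ into $c$, and drop a constant. Neither $\rho$ nor $\kappa$ changes, and we may assume that

$$f(y)=\tfrac12y^TDy+c^Ty-\tfrac12(h^Ty)^2.$$

Put $w_i=h_i^2/d_i$ and $p_i=d_i/h_i$. Then $h_i=w_ip_i$ and $\sum_iw_i=\rho$.

### 2.1 Integer optimal level solutions

For $\lambda\in\mathbb R$ let $y_i(\lambda)$ be the integer of $[l_i,u_i]$ nearest to $(\lambda h_i-c_i)/d_i$, with ties rounded up. Then $y(\lambda)$ is the componentwise largest feasible minimizer of the separable function

$$F(y,\lambda)=f(y)+\tfrac12(\lambda-h^Ty)^2.$$

In particular it is an optimal level solution in the sense of [5].

The function $T(\lambda)=h^Ty(\lambda)$ is nondecreasing and right continuous. Variable $i$ contributes $u_i-l_i$ jumps to $T$. They have height $h_i$, are spaced $p_i$ apart, and lie in the interior of the *window*

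$$I_i=\left[\frac{c_i+d_il_i}{h_i},\ \frac{c_i+d_iu_i}{h_i}\right].$$

**Lemma 2.1** *If $y^*$ is optimal and $\lambda^*=h^Ty^*$, then $y^*=y(\lambda^*)$. Hence $T(\lambda^*)=\lambda^*$.*

**Proof** With $y'=y(\lambda^*)$ we have

$$f(y')\le F(y',\lambda^*)\le F(y^*,\lambda^*)=f(y^*)\le f(y').$$

Equality holds throughout. Thus $h^Ty'=\lambda^*$, and $y^*$ minimizes $F(\cdot,\lambda^*)$, so that $y^*\le y'$. Since $h>0$, the two vectors coincide. □

**Theorem 2.1** *The following properties hold.*

*i) For every $k<0$, problem $P_Z$ can be solved in time $U\,L^{O(1)}$.*

*ii) If $\rho<1$, it can be solved in time $\sqrt{\kappa/(1-\rho)}\;L^{O(1)}$, with or without the bounds $l,u$.*

**Proof** i) Visit the at most $nU$ jumps in increasing order and evaluate $f$ at every $y(\lambda)$.

ii) By the Cauchy-Schwarz inequality, the Hessian lies between $(1-\rho)D$ and $D$. Compute the continuous minimizer $\bar y$, and let $\hat y$ be a nearest integer vector. The gradient at $\bar y$ vanishes in every noninteger coordinate, so $f(\hat y)-f(\bar y)\le\frac18\operatorname{tr}D$.

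Every feasible $y$ satisfies $f(y)-f(\bar y)\ge\frac12(1-\rho)d_i(y_i-\bar y_i)^2$. An optimal solution therefore has $|y_i^*-\bar y_i|\le\frac12\sqrt{n\kappa/(1-\rho)}$. Apply i) to this smaller box. □

### 2.2 A faster algorithm for the strictly convex case

The endpoints of the windows cut the real line into two rays and at most $2n-1$ closed *segments*. These correspond to the iterations of the continuous algorithm. On the rays, $y(\lambda)$ equals $l$ or $u$.

Call variable $i$ *active* on a segment $S$ if $S\subseteq I_i$. The other variables have no jumps in $S$. If $S$ has length $s_0$, every active variable satisfies

$$p_i\ge s_0/U.\tag{2.1}$$

Fix an integer $K\ge\max\{n,2\}$ and put $m=\lceil\log_KU\rceil$.

**Algorithm-SD**

1) Record $l$ and $u$.

2) For each segment $S$:

- 2a) Declare $S$ to be the only kept interval of depth $0$.
- 2b) For $j=0,\dots,m-1$, cut every kept interval of depth $j$ into $K$ equal closed intervals. Keep a part $[a,b]$, at depth $j+1$, if $T(a)\le b$ and $T(b)\ge a$.
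- 2c) Record all the values of $y(\lambda)$ on the kept intervals of depth $m$.

3) Return the recorded vectors of least objective value. □

### 2.3 Correctness and complexity

**Theorem 2.2** *Let $\rho<1$, and put*

$$r=\left\lceil\frac4{1-\rho}\right\rceil,\qquad\Gamma=\left(1+r+\frac{3rK}m\right)^m.$$

*Algorithm-SD finds all optimal solutions with $O(n^2mK\,\Gamma)$ arithmetic operations and roundings. There are $O(n^2\Gamma)$ optimal solutions.*

**Proof** Since $T$ is nondecreasing, an interval that contains a fixed point of $T$ passes the test in 2b). Correctness follows from Lemma 2.1.

Fix a segment. Let $s_j=s_0K^{-j}$, and let $\nu_j$ be the number of kept intervals of depth $j$. By (2.1), $s_m\le p_i$ for all active $i$. Hence $y(\lambda)$ takes at most $n+1$ values on an interval of depth $m$. It remains to prove that $\nu_j\le\Gamma$ for all $j\le m$. Jumps will always be counted in half-open intervals $(a,b]$.

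Consider a kept interval $J$ of depth $j<m$ and write $s=s_{j+1}$. Call an active variable *coarse* if $p_i>s$. Give each jump of a coarse variable $i$ the *charge* $\min\{1,h_i/s\}$.

Group the kept parts of $J$, from left to right, into blocks of $r$, leaving fewer than $r$ over. Suppose that a block begins with $[a,a+s]$ and ends with $[b-s,b]$. Then $b-a\ge rs$, and the test in 2b) gives

$$T(b)-T(a)\ge(b-a)-2s.$$

The active variables that are not coarse contribute to this increase at most

$$\sum_{p_i\le s}h_i\left(\frac{b-a}{p_i}+1\right)\le\rho(b-a)+s.$$

So the coarse jumps in $(a,b]$ have total height at least $(1-\rho)(b-a)-3s\ge s$, and hence total charge at least $1$. The intervals $(a,b]$ of different blocks are disjoint. Therefore

$$\#\{\text{kept parts of }J\}\le r\,(1+\text{total charge in }J).\tag{2.2}$$

For $t=0,\dots,m$, let *class $t$* consist of the active variables with $s_t<p_i\le s_{t-1}$, where $s_{-1}=+\infty$. Let $n_t$ be its cardinality and $W_t$ the sum of its numbers $w_i$. The coarse variables are those of classes $0,\dots,j+1$, and we bound their charges in two ways.

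- A variable of class $j+1$ has at most $2s_j/p_i$ jumps in $J$. Their total charge is at most $2Kw_i$.
- A variable of class $t\le j$ has at most one jump in each kept interval of depth $t$. So it has at most $\nu_t$ jumps in all the kept intervals of depth $j$ together.

Summing (2.2) over $J$ gives

$$\nu_{j+1}\le r\Big[(1+2KW_{j+1})\nu_j+\sum_{t\le j}n_t\nu_t\Big]\le\sum_{t\le j}A_t\nu_t,\qquad A_t=r(1+2KW_{t+1}+n_t).$$

Put $\Sigma_j=1+\sum_{t<j}A_t\nu_t$. Then $\nu_j\le\Sigma_j$, and so $\Sigma_{j+1}\le(1+A_j)\Sigma_j$. Moreover,

$$\sum_{t<m}A_t\le r(m+2K\rho+n)\le r(m+3K).$$

The arithmetic-geometric mean inequality now yields $\nu_j\le\prod_{t<m}(1+A_t)\le\Gamma$. □

**Corollary 2.1** *Fix $\rho\in(0,1)$ and $C>1$. Instances with $n\le(\log_2U)^C$ have at most $U^{1-1/C+o(1)}$ optimal solutions and can be solved in time $U^{1-1/C+o(1)}L^{O(1)}$. Here $o(1)$ refers to $U\to\infty$.*

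**Proof** Take $K=\max\{n,2,\lceil\log_2U\rceil\}$. Then $m\le K$ and $K^m\le KU$, so

$$\Gamma\le(5rK/m)^m\le KU\,(5r/m)^m.$$

Since $m\ge(1-o(1))\log U/(C\log\log U)$, we have $(5r/m)^m\le U^{-1/C+o(1)}$. All numbers used by the algorithm have length polynomial in $L$. □

## 3 Lower bounds for the basic problem

This section builds the reduction used in all our hardness results and applies it to the case $D=I$.

A *$(\sigma,\tau)$-formula* is a CNF formula in which every clause consists of at most $\sigma$ literals on distinct variables, and every variable occurs in at most $\tau$ clauses. Satisfiability of $(3,4)$-formulas is NP-complete [15]. We use SETH [9] in the following form, which follows from the sparsification lemma [10, 4]:

> For every $\delta>0$ there are $\sigma,\tau$ such that satisfiability of $(\sigma,\tau)$-formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

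### 3.1 Wave sums

Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. A *wave sum* is a function

$$\Phi(\lambda)=g\lambda^2+\sum_{i=1}^nd_i\langle\omega_i\lambda-\beta_i\rangle^2+\gamma$$

with rational data, $n\ge1$, $g\ge0$, *weights* $d_i>0$ and *frequencies* $\omega_i\in(0,1]$. Each term of the middle sum is a *wave*. The *stiffness* of $\Phi$ is $E=\sum_id_i\omega_i^2$.

**Lemma 3.1** *From a wave sum $\Phi$ and an integer $\Lambda\ge1$ one can compute in polynomial time a rational $\gamma'$ and an instance of $P_Z$ with*

$$D=\operatorname{diag}(d_i),\qquad U=\Lambda+1,\qquad\rho=\frac E{g+E},$$

*whose optimal value $f^*$ satisfies*

$$\inf_{\lambda\in\mathbb R}\Phi(\lambda)\le2f^*+\gamma'\le\min_{\lambda\in[0,\Lambda]}\Phi(\lambda).\tag{3.1}$$

*These inequalities remain true if the bounds are dropped. If $\Phi\ge0$, distinct zeros of $\Phi$ in $[0,\Lambda]$ give distinct optimal solutions.*

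**Proof** Let

$$Q(y,\lambda)=g\lambda^2+\sum_id_i(\omega_i\lambda-\beta_i-y_i)^2+\gamma,$$

so that $\Phi(\lambda)=\min_{y\in\mathbb Z^n}Q(y,\lambda)$. Minimizing over $\lambda$ instead gives

$$\min_\lambda Q(y,\lambda)=\sum_id_i(y_i+\beta_i)^2-\frac{\big(\sum_id_i\omega_i(y_i+\beta_i)\big)^2}{g+E}+\gamma.$$

This is $2f(y)+\gamma'$ for $h_i=d_i\omega_i$, $c_i=d_i\beta_i$, $h_0=h^T\beta$ and $k=-1/(g+E)$. Since $h^TD^{-1}h=E$, the ratio $\rho$ is as stated.

Take $l_i=\lfloor-\beta_i\rfloor$ and $u_i=l_i+\Lambda+1$. For each $\lambda\in[0,\Lambda]$ this box contains an integer minimizer of $Q(\cdot,\lambda)$, which proves (3.1).

If $\Phi\ge0$ and $\Phi(\lambda)=0$, such a minimizer $y$ is optimal. Moreover $y$ determines $\lambda$, which is the unique minimizer of $Q(y,\cdot)$. □

The next identity supplies all the wave sums that we need.

**Lemma 3.2** *Let $A\subseteq\mathbb Z$ be nonempty and periodic with integer period $R$. Let $a_1<\dots<a_{v+1}=a_1+R$ be consecutive elements of $A$. Then, up to a rational additive constant,*

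$$\operatorname{dist}(t,A)^2=\sum_{i=1}^vR\,(a_{i+1}-a_i)\left\langle\frac tR-\frac{a_i+a_{i+1}+R}{2R}\right\rangle^2.$$

*The weights are positive integers with sum $R^2$.*

**Proof** Both sides are continuous and $R$-periodic. Both have second derivative $2$ except at the points congruent to $(a_i+a_{i+1})/2$ modulo $R$. At such a point the first derivative of either side drops by $2(a_{i+1}-a_i)$. The difference of the two sides is thus affine and periodic, hence constant. The constant is found by setting $t=a_1$. □

### 3.2 Encoding a formula

For positive integers $b<q$ and $m$, define the set of numbers with small digits

$$\mathcal D(b,q,m)=\Big\{\sum_{j=0}^{m-1}z_jq^j:\ z_j\in\{0,\dots,b\}\Big\}\subseteq[0,q^m].$$

**Lemma 3.3** *Fix $\sigma,\tau$ and a rational $\mu>0$. From a $(\sigma,\tau)$-formula with $N$ variables, $N$ sufficiently large, one can compute in polynomial time integers $b,q,m$ with*

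$$b\le N^\mu,\qquad q=bN,\qquad m=O(N/\log N),\qquad\log_2(q^m)=\Big(1+\frac1\mu+o(1)\Big)N,$$

*and a wave sum $\Psi$ with the following properties.*

*i) It has $g=0$, stiffness at least $1$, and integer weights whose sum is at most $N(\log N)^{O(1)}$.*

*ii) If the formula is unsatisfiable, then $\Psi\ge1/4$ on $\mathbb R$.*

*iii) If the formula is satisfiable, then $\Psi(\lambda)\le1/8$ for some $\lambda\in\mathcal D(b,q,m)$.*

**Proof** Put

$$\ell=\lceil2\log_2\log_2N\rceil,\qquad t=\left\lfloor\frac{\mu\log_2N}{\ell+1}\right\rfloor.$$

There are $\Omega(2^\ell/\ell)$ primes between $2^\ell$ and $2^{\ell+1}$, so for large $N$ we can choose $t$ of them. Let $b$ be their product and $q=bN$. Then $b\le N^\mu$ and $b=N^{\mu-o(1)}$.

Assign a prime $\pi(x)$ to each variable $x$ in turn. Among the primes not yet given to a variable that shares a clause with $x$, choose a least used one. At least $t-\sigma\tau$ primes are available at each step, so no prime is used more than $N/(t-\sigma\tau)+1$ times.

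Split the variables of each prime into groups of at most $\ell$, numbered $0,\dots,m-1$, where

$$m=\left\lceil\frac{N/(t-\sigma\tau)+1}\ell\right\rceil=(1+o(1))\frac N{\mu\log_2N}.$$

This gives the stated size of $q^m$. Let $j(x)$ be the number of the group of $x$. Give the members of each group distinct bit positions in $\{0,\dots,\ell-1\}$.

A vector $z\in\mathbb Z^m$ now defines a truth assignment: variable $x$ takes the value of its bit in the residue $z_{j(x)}\bmod\pi(x)$. By the Chinese remainder theorem, every assignment comes from some $z\in\{0,\dots,b-1\}^m$.

For a clause $\chi$ define

$$R_\chi=\prod_{x\in\chi}\pi(x),\qquad X_\chi(z)=\sum_{x\in\chi}\frac{R_\chi}{\pi(x)}\,z_{j(x)}.$$

The primes of a clause are distinct, so $X_\chi(z)\bmod R_\chi$ determines the values of its variables. Hence there is a nonempty $R_\chi$-periodic set $A_\chi\subseteq\mathbb Z$ such that the assignment defined by $z$ satisfies $\chi$ exactly when $X_\chi(z)\in A_\chi$.

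All $R_\chi$ are at most $R=2^{\sigma(\ell+1)}=(\log N)^{O(1)}$. With $\zeta(\lambda)=(\lambda,\lambda/q,\dots,\lambda/q^{m-1})$, set

$$\Psi(\lambda)=\sum_\chi\operatorname{dist}\big(X_\chi(\zeta(\lambda)),A_\chi\big)^2+(\sigma R)^2\sum_{j=0}^{m-1}\langle\lambda/q^j\rangle^2.$$

i) By Lemma 3.2, the term of a clause $\chi$ consists of a constant and waves with integer weights of sum $R_\chi^2$. Their common frequency is $\sum_{x\in\chi}1/(\pi(x)q^{j(x)})$, which is at most $1$ for large $N$. There are at most $\tau N$ clauses, so the total weight is as stated. The term $j=0$ of the second sum has stiffness at least $1$.

ii) If $\langle\lambda/q^j\rangle\ge1/(2\sigma R)$ for some $j$, the second term of $\Psi$ is at least $1/4$. Otherwise let $z$ be the integer vector nearest to $\zeta(\lambda)$. Then $|X_\chi(\zeta(\lambda))-X_\chi(z)|\le1/2$ for every $\chi$. Some clause has $X_\chi(z)\notin A_\chi$, and its term is at least $1/4$.

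iii) Let $z\in\{0,\dots,b-1\}^m$ define a satisfying assignment, and put $\lambda=\sum_jz_jq^j$. Since $b$ divides $q$, the integer part of $\lambda/q^j$ is congruent to $z_j$ modulo $b$. The integer parts therefore define the same assignment. Each fractional part is at most $(b-1)/(q-1)\le1/N$. Thus

$$\Psi(\lambda)\le(\tau N+m)(\sigma R/N)^2\le1/8$$

for large $N$. □

### 3.3 Hardness at the convexity threshold

By Theorem 2.1 the basic problem is polynomial for each fixed $\rho<1$. The next result shows that this stops exactly at $k=k_0$.

**Theorem 3.1** *Consider $P_Z$ with $D=I$.*

*i) For each fixed rational $\rho\ge1$ the problem is NP-hard.*

*ii) Assume SETH. Fix a rational $\rho\ge1$, and numbers $C>1$ and $\alpha<1$. No algorithm solves the instances with $n\le(\log_2U)^C$ in time $U^\alpha L^{O(1)}$.*

*iii) Assume SETH and fix $\alpha<1/2$. No algorithm solves all instances with $0<\rho<1$ in time $(1-\rho)^{-\alpha}L^{O(1)}$.*

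**Proof** Take $\Psi$ from Lemma 3.3 and replace each wave of weight $d$ by $d$ copies of weight $1$. Apply Lemma 3.1 with $\Lambda=q^m$. The resulting instance has

$$D=I,\qquad\rho=1,\qquad n\le N(\log N)^{O(1)},\qquad U=2^{(1+1/\mu+o(1))N},\qquad L=N^{O(1)}.$$

By (3.1), its optimal value decides the formula.

To obtain $\rho=1+v/v'$, with $v,v'$ positive integers, add for every $i$ another $vv'$ variables with coefficient $h_i/v'$ in the affine function. Give them range $\{0,1\}$, and linear costs large enough to make them zero at every optimal solution. This multiplies $h^Th$ by $\rho$ and leaves $k$ and $f^*$ unchanged. The dimension grows by a constant factor. Taking $(\sigma,\tau)=(3,4)$ proves i).

For ii), we may assume $\alpha>0$. Choose $\mu$ with $\alpha(1+1/\mu)<1$. For large $N$ we have $\log_2U\ge N$, so $n\le(\log_2U)^C$. The supposed algorithm would decide $(\sigma,\tau)$-formulas in time $2^{(\alpha(1+1/\mu)+o(1))N}$ for all $\sigma,\tau$. This contradicts SETH.

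For iii), use $\Psi(\lambda)+\lambda^2/(16\Lambda^2)$ in place of $\Psi$. The two cases of Lemma 3.3 now give the thresholds $1/4$ and $3/16$, so the formula is still decided. Moreover,

$$\frac1{1-\rho}=1+16E\Lambda^2=2^{(2+2/\mu+o(1))N}.$$

A large enough $\mu$ again contradicts SETH. □

## 4 The general problem with a small rank one term

This section shows that, once the weights $d_i$ may differ, hardness extends to every $\rho>0$.

The difficulty is that $\rho=E/(g+E)$ is small only when the parabola $g\lambda^2$ dominates the stiffness of the waves. In Section 3 the parabola had to be almost flat, so that it would not favour one assignment over another. We now keep it steep and cancel it exactly on the set $\mathcal D(b,q,m)$, using waves at $m$ different scales.

### 4.1 Cancelling the parabola

**Lemma 4.1** *Let $b,q,m$ be positive integers with $2b<q$, and put $\theta=1-2b/q$. There is an explicit wave sum $G$ such that*

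*i) $G\ge0$ on $\mathbb R$, and $G=0$ on $\mathcal D(b,q,m)$;*

*ii) $G$ has $g=\theta^m$, stiffness $1-\theta^m$, and $2bm$ waves, all with weights in $[\theta^m,q^{2m}]$.*

**Proof** Let $A=\{-b,\dots,b\}+q\mathbb Z$ and $\delta(t)=\operatorname{dist}(t,A)^2$. In each period, $A$ has $2b$ gaps of length $1$ and one gap of length $q-2b$. In Lemma 3.2 the long gap contributes the wave $\theta q^2\langle t/q\rangle^2$. Therefore

$$V(t)=\delta(t)-\theta q^2\langle t/q\rangle^2$$

consists of a constant and $2b$ waves of weight $q$ and frequency $1/q$. Its stiffness is $1-\theta$. Define

$$G(\lambda)=\theta^m\lambda^2+\sum_{j=0}^{m-1}\theta^jq^{2j}\,V(\lambda/q^j).$$

The waves of index $j$ have weight $\theta^jq^{2j+1}$ and total stiffness $\theta^j(1-\theta)$. This proves ii).

Write $t_j=\lambda/q^j$ and regroup the terms:

$$G(\lambda)=\delta(t_0)+\sum_{j=1}^{m-1}\theta^jq^{2j}\big[\delta(t_j)-\langle t_j\rangle^2\big]+\theta^mq^{2m}\big[t_m^2-\langle t_m\rangle^2\big].$$

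Every bracket is nonnegative, because $A\subseteq\mathbb Z$.

Now let $\lambda\in\mathcal D(b,q,m)$. The fractional part of each $t_j$ is at most $b/(q-1)\le1/2$, so $\lfloor t_j\rfloor$ is a nearest integer to $t_j$. This integer belongs to $A$ for $j<m$ and is zero for $j=m$. Also $t_0$ is an integer. Hence all the terms vanish. □

The ratio $\rho$ can be prescribed exactly. Fix a rational $\rho\in(0,1)$ and suppose that

$$q\ge4bm/\rho.\tag{4.1}$$

Then $2b<q$ and $\theta^m\ge1-2bm/q\ge1-\rho/2$. For a wave sum $\Psi$ with no quadratic term and with stiffness $E_\Psi$, put

$$\Phi=G+\varepsilon\Psi,\qquad\varepsilon=\frac{\theta^m-1+\rho}{(1-\rho)E_\Psi}>0.\tag{4.2}$$

The wave sum $\Phi$ has $g=\theta^m$ and $g+E=1+\varepsilon E_\Psi=g/(1-\rho)$. So Lemma 3.1 turns it into an instance with $k=\rho k_0$.

We first obtain an unconditional counterpart of Corollary 2.1.

**Theorem 4.1** *Fix a rational $\rho\in(0,1)$ and $C>1$. There are instances with $k=\rho k_0$, arbitrarily large $U$ and $n\le(\log_2U)^C$ that have $U^{1-1/C-o(1)}$ optimal solutions.*

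**Proof** Let $m\to\infty$, and take $b=\lfloor m^{C-1}\rfloor$ and $q=\lceil4bm/\rho\rceil$. Use (4.2) with $\Psi(\lambda)=\langle\lambda\rangle^2$, and apply Lemma 3.1 with $\Lambda=q^m$. Then $n\le2m^C+1$ and $\log_2U=(C+o(1))\,m\log_2m$, so the bound on $n$ holds for large $m$.

The function $\Phi$ is nonnegative and vanishes on $\mathcal D(b,q,m)$. This set has $(b+1)^m=U^{1-1/C-o(1)}$ elements. □

### 4.2 Hardness for every ratio

**Theorem 4.2** *Fix a rational $\rho\in(0,1)$ and consider $P_Z$ with $k=\rho k_0$.*

*i) The problem is NP-hard.*

*ii) Assume SETH. For $C>1$ and $\alpha<1-1/C$, no algorithm solves the instances with $n\le(\log_2U)^C$ in time $U^\alpha L^{O(1)}$. In particular, no algorithm solves all instances in time $U^\alpha L^{O(1)}$ with $\alpha<1$.*

*iii) Assume SETH. For $\alpha<1/2$, no algorithm solves all instances in time $\kappa^\alpha L^{O(1)}$.*

*Statements i) and iii) also hold for the problem without bounds.*

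**Proof** Take $b,q,m$ and $\Psi$ from Lemma 3.3. Since $q=bN$ and $m=o(N)$, condition (4.1) holds for large $N$. Form $\Phi$ as in (4.2).

If the formula is unsatisfiable, then $\Phi\ge\varepsilon/4$ everywhere, because $G\ge0$. If it is satisfiable, then $\Phi\le\varepsilon/8$ at some point of $\mathcal D(b,q,m)$, because $G$ vanishes on that set.

Lemma 3.1 with $\Lambda=q^m$ thus gives an instance with $k=\rho k_0$ whose optimal value decides the formula, with or without the bounds. The construction takes polynomial time, which proves i).

The instance satisfies

$$n\le2bm+N(\log N)^{O(1)}=o(N^{1+\mu}),\qquad U=2^{(1+1/\mu+o(1))N}.$$

In ii) and iii) we may assume $\alpha>0$. For ii), note that $\alpha C/(C-1)<1$. So there is a rational $\mu\in(0,C-1]$ with $\alpha(1+1/\mu)<1$. For large $N$ we have $n\le N^C\le(\log_2U)^C$. The supposed algorithm would decide $(\sigma,\tau)$-formulas in time $2^{(\alpha(1+1/\mu)+o(1))N}$ for all $\sigma,\tau$, contradicting SETH. The second assertion of ii) follows by taking $C$ large.

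For iii), we have $1\le E_\Psi\le N^{O(1)}$, so $\varepsilon$ lies between $N^{-O(1)}$ and a constant. The weights of $G$ lie in $[1/2,q^{2m}]$. Hence

$$\kappa\le q^{2m}N^{O(1)}=2^{(2+2/\mu+o(1))N}.$$

Choosing $\mu$ with $2\alpha(1+1/\mu)<1$ contradicts SETH. □

Theorem 2.1, Corollary 2.1 and Theorems 3.1 and 4.2 together prove Table 1.

**Remark 4.1** The Hessian $H=D+khh^T$ has negative off-diagonal entries, satisfies $H_{ii}\le d_i$, and has determinant $(1-\rho)\det D$. Viewed as a Gram matrix, it describes a pairwise obtuse basis with orthogonality defect at most $(1-\rho)^{-1/2}$. So for every fixed $\eta>0$, the Euclidean closest vector problem in Gram form is NP-hard for pairwise obtuse bases of defect at most $1+\eta$. If the row sums of $H$ are also nonnegative, the problem is polynomial by [12].

## References

[1] Abboud A., Bringmann K., Hermelin D. and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path", *ACM Transactions on Algorithms*, vol.18, 2022.

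[2] Bennett H., Golovnev A. and N. Stephens-Davidowitz, "On the quantitative hardness of CVP", *Proceedings of FOCS*, 2017; arXiv:1704.03928.

[3] Best M.J. and N. Chakravarti, "An $O(n^2)$ active set method for solving a certain parametric quadratic program", *Journal of Optimization Theory and Applications*, vol.72, pp.213-224, 1992.

[4] Calabro C., Impagliazzo R. and R. Paturi, "A duality between clause width and clause density for SAT", *Proceedings of the IEEE Conference on Computational Complexity*, 2006.

[5] Cambini R. and C. Sodini, "A solution algorithm for a class of box constrained quadratic programming problems", Report n.262, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2005.

[6] Eisenbrand F. and T. Rothvoß, "Static-priority real-time scheduling: response time computation is NP-hard", *Proceedings of the IEEE Real-Time Systems Symposium*, 2008.

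[7] Ekberg P. and W. Yi, "Uniprocessor feasibility of sporadic tasks remains coNP-complete under bounded utilization", *Proceedings of the IEEE Real-Time Systems Symposium*, 2015.

[8] Herrmann A., "Integer quadratic programming is W[1]-hard parameterized by the number of variables", arXiv:2608.17818, 2026.

[9] Impagliazzo R. and R. Paturi, "On the complexity of $k$-SAT", *Journal of Computer and System Sciences*, vol.62, pp.367-375, 2001.

[10] Impagliazzo R., Paturi R. and F. Zane, "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences*, vol.63, pp.512-530, 2001.

[11] Lagarias J.C., "The computational complexity of simultaneous Diophantine approximation problems", *SIAM Journal on Computing*, vol.14, pp.196-209, 1985.

[12] McKilliam R.G., Grant A. and I.V.L. Clarkson, "Finding a closest point in a lattice of Voronoi's first kind", *SIAM Journal on Discrete Mathematics*, vol.28, pp.1405-1422, 2014.

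[13] Sahraei S. and M. Gastpar, "Polynomially solvable instances of the shortest and closest vector problems with applications to compute-and-forward", *IEEE Transactions on Information Theory*, vol.63, 2017.

[14] Stockmeyer L.J. and A.R. Meyer, "Word problems requiring exponential time", *Proceedings of STOC*, pp.1-9, 1973.

[15] Tovey C.A., "A simplified NP-complete satisfiability problem", *Discrete Applied Mathematics*, vol.8, pp.85-89, 1984.
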